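# Kernel-Based Reinforcement Learning in Smooth Systems: Minimax Regret at Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon reinforcement learning in systems $x'=F(x,a,\xi)$, where $F$ is an unknown map with a Lipschitz Jacobian and the noise $\xi$ has an arbitrary unknown law. The optimal $Q$-functions of such systems have kinks. The best available regret bound has therefore been the one for Lipschitz MDPs, of order $K^{\frac{d+1}{d+2}}$ for $K$ episodes and state-action dimension $d$. We introduce Convex-Kernel-UCB, an optimistic algorithm that reads the shape of its smoothing kernel from its own $Q$-function. With i.i.d. initial states, its regret is $\widetilde O(K^{\frac{d+2}{d+4}})$. This is the Lipschitz rate in dimension $d/2$, and it is minimax optimal. With arbitrary initial states, the same algorithm has regret $\widetilde O(K^{\frac{d+3}{d+5}})$, and we prove that a polynomial loss is unavoidable in general.

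## 1. Introduction

In a continuous state space, a reinforcement learning (RL) agent must transfer what it learns between nearby states. Kernel-based RL (KBRL) does this by local averaging (Ormoneit & Sen, 2002). Domingues et al. (2021) gave the first regret bound for KBRL. They assume that the Markov decision process (MDP) is Lipschitz in the Wasserstein distance, which allows deterministic dynamics. They also draw attention to the trade-off between regularity and regret, and suggest learned metrics and adaptive bandwidths as next steps.

The control problems that motivate KBRL are often more than Lipschitz: the next state is a *smooth* function of the state and the action, perturbed by noise. This is hard to exploit. Maximizing over actions creates kinks in the value function, and degenerate noise does not remove them. Near a kink, an isotropic local average has a first-order bias, and the agent may spend most of its time there.

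We show that, with i.i.d. initial states, the kinks cost nothing in the regret exponent. They all bend in the same direction, because the value functions are *semiconvex*. As a consequence, an optimistic $Q$-function reveals, at every point, a neighborhood on which its own error is almost constant. We use these neighborhoods as kernels.

**Related work.** In Lipschitz MDPs, Kernel-UCBVI has regret $\widetilde O(K^{2d/(2d+1)})$ (Domingues et al., 2021). Long et al. (2026) improve its horizon dependence with Bernstein bonuses. Optimistic Q-learning achieves $\widetilde O(K^{(d+1)/(d+2)})$ (Song & Sun, 2019; Sinclair et al., 2019), which is optimal for that class (Slivkins, 2014). To our knowledge, this is also the best previous worst-case bound for the systems studied here.

Faster rates are known under other conditions. Maran et al. (2024a,b) require the Bellman optimality operator to return smooth functions, which rules out kinks in $Q^*$. Hu & Simchi-Levi (2026) require Sobolev transition densities. Kakade et al. (2020) and Curi et al. (2020) treat nonlinear dynamics with additive noise.

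Several of our tools have a long history. Semiconvexity of value functions is classical (Cannarsa & Sinestrari, 2004), and max-plus methods use it to plan in known models (Fleming & McEneaney, 2000; Gaubert et al., 2011). Convex interpolation gives upper bounds on values in partially observed problems (Lovejoy, 1991). The exponent $d/2$ appears in the metric entropy of convex sets and functions (Dudley, 1974; Bronshtein, 1976). Our kernel windows are analogues of Macbeath regions. For one fixed convex body, the packing numbers of such regions are known (Arya et al., 2017; Abdelkader & Mount, 2018).

**Contributions.** **(1)** We determine the minimax regret of smooth systems with i.i.d. initial states, as a function of $K$ and up to one logarithm. We need no density, coverage condition or simulator. **(2)** We give a rule for learning the metric and bandwidth of the kernel online. Its analysis rests on a Harnack-type inequality for the optimism gap and a packing bound for decreasing sequences of convex functions. **(3)** We show that arbitrary initial states can be polynomially harder than i.i.d. ones, a separation that does not occur in Lipschitz MDPs.

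## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. A function $q$ on a convex set is *$\kappa$-semiconvex* if $q+\frac\kappa2|\cdot|^2$ is convex. Functions with a $\kappa$-Lipschitz gradient have this property, and so do their pointwise maxima.

**Markov decision processes.** The state and action spaces are $\mathcal X=[0,1]^{d_X}$ and $\mathcal A=[0,1]^{d_A}$, with $d_X,d_A\ge1$. Let $\mathcal Z=\mathcal X\times\mathcal A$ and $d=d_X+d_A$. At step $h\in[H]$, the mean reward is $r_h:\mathcal Z\to[0,1]$ and the transition kernel is $P_h$. The value functions $Q_h^\pi,V_h^\pi,Q_h^*,V_h^*$ are defined as usual and vanish at $h=H+1$. The Bellman operator is
$$\mathcal T_hq(z)=r_h(z)+\int\max_a q(y,a)\,P_h(\mathrm dy\mid z),$$
so that $Q_h^*=\mathcal T_hQ_{h+1}^*$.

**Learning problem.** In episode $k$, the agent plays a policy $\pi_k$ from an initial state $x_1^k$. At $z_h^k=(x_h^k,a_h^k)$ it observes the next state and a reward $R_h^k\in[0,1]$ with conditional mean $r_h(z_h^k)$. The regret is
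$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big).$$
The initial states are *i.i.d.* if each is drawn from a fixed unknown law, independently of the past. This includes a fixed initial state. They are *arbitrary* if an adversary chooses them, possibly using the past.

**Assumption 1 (Smooth system).** For each $h$, the kernel $P_h(\cdot\mid z)$ is the law of $F_h(z,\xi_h)$ for some random variable $\xi_h$. For every $\xi$, the map $F_h(\cdot,\xi):\mathcal Z\to\mathcal X$ is $\lambda_p$-Lipschitz, and its Jacobian is $\mu_p$-Lipschitz in operator norm. The reward $r_h$ is $\lambda_r$-Lipschitz and $\mu_r$-semiconvex.

The agent knows the four constants. It does not know $r_h$, $F_h$ or the law of $\xi_h$, and it never observes $\xi_h$. The noise may be multiplicative, discrete, low-dimensional or absent.

**Example 1 (Smooth system, non-smooth values).** Let $H=2$, $d_X=d_A=1$, $F_1(x,a,\xi)=x$, $r_1=0$ and $r_2(x,a)=xa+(1-x)(1-a)$. The system is polynomial, but $Q_1^*(x,a)=\max(x,1-x)$.

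Dynamic programming does preserve a one-sided form of smoothness. Set $L_{H+1}=\kappa_{H+1}=0$ and
$$L_h=\lambda_r+\lambda_pL_{h+1},\qquad \kappa_h=\mu_r+\lambda_p^2\kappa_{h+1}+\mu_pL_{h+1},\qquad \Lambda=H+\max_h\big(L_h+\sqrt d\,\kappa_h\big).$$
Let $\mathcal F_h$ be the class of $L_h$-Lipschitz, $\kappa_h$-semiconvex functions on $\mathcal Z$. It contains the constants and is closed under suprema of families that are bounded above.

**Lemma 1.** *Under Assumption 1, $\mathcal T_h\mathcal F_{h+1}\subset\mathcal F_h$. In particular, $Q_h^*\in\mathcal F_h$.*

## 3. Algorithm

Like Kernel-UCBVI, our algorithm computes optimistic local averages and interpolates between them. There are three differences:

- The kernel is computed from the current $Q$-function.
- Each average is attached to the barycenter of its samples.
- The interpolation uses semiconvexity.

The parameters are
$$\theta=\frac1{120H},\qquad \iota=3\log(2\Lambda K),\qquad \beta(n)=H\sqrt{\iota/n},\qquad \mathcal E=\{H2^{-j}:j=0,\dots,\lfloor\log_2K\rfloor\}.$$

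### 3.1 Kernel Function

Fix $h$ and $q\in\mathcal F_h$. The *lift* $\tilde q=q+\frac{\kappa_h}2|\cdot|^2$ is convex and $\Lambda$-Lipschitz on $\mathcal Z$. A *minorant* of $q$ is an affine function with slope in $\Lambda\mathbb B$ that lies below $\tilde q$ on $\mathcal Z$. The largest minorant with slope $p$ is
$$\ell_{q,p}(z)=\min_{w\in\mathcal Z}\big\{\tilde q(w)+p\cdot(z-w)\big\}.$$
On $\mathcal Z$ we have $\tilde q=\max_{|p|\le\Lambda}\ell_{q,p}$, and we use this formula to extend $\tilde q$ to $\mathbb R^d$. Both $\ell_{q,p}$ and the extension are non-decreasing in $q$. Define
$$e_q(z,p)=\tilde q(z)-\ell_{q,p}(z)\ge0,\qquad \partial_\varepsilon q(z)=\{p\in\Lambda\mathbb B:e_q(z,p)\le\varepsilon\}.$$
Thus $\partial_\varepsilon q(z)$ is the set of slopes that support $\tilde q$ at $z$ up to an error $\varepsilon$.

For $z\in\mathcal Z$ and $0<\varepsilon\le\Lambda$, this set is a convex body (Appendix A). Let $p_c+A\mathbb B$ be its minimum-volume enclosing ellipsoid, with $A$ symmetric positive definite. John's theorem (John, 1948) gives
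$$p_c+\tfrac1dA\mathbb B\ \subset\ \partial_\varepsilon q(z)\ \subset\ p_c+A\mathbb B.\tag{1}$$
The *learned metric* at $z$ and scale $\varepsilon$ is the Mahalanobis norm
$$\|v\|_{q,z,\varepsilon}=2|Av|/\varepsilon .$$
In episode $s$, the agent uses its current function $Q_h^s$ to open one window for each scale $\varepsilon\in\mathcal E$:
$$W_h^{s,\varepsilon}=\big\{z:\|z-z_h^s\|_{Q_h^s,z_h^s,\varepsilon}\le\theta\big\}.$$
The kernel is the indicator of this window. Where the lift has curvature of order one, the window is roughly a ball of radius $\theta\sqrt\varepsilon$. On a kink, it flattens to a thickness of order $\theta\varepsilon$.

### 3.2 Kernel Estimators and Optimism

The target recorded at step $h$ of episode $t$ is $Y_h^t=R_h^t+V_{h+1}^t(x_{h+1}^t)$. Let $\mathcal I_h^k$ be the collection of non-empty sets of the form
$$I=\{t\in[t_1,t_2]:z_h^t\in W_h^{s,\varepsilon}\},\qquad s\le t_1\le t_2<k,\quad\varepsilon\in\mathcal E .$$
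Each such set gives a barycenter and an optimistic kernel estimate:
$$\bar z_I=\frac1{|I|}\sum_{t\in I}z_h^t,\qquad \widehat Q_I=\frac1{|I|}\sum_{t\in I}\Big(Y_h^t+\frac{\kappa_h}2|z_h^t-\bar z_I|^2\Big)+\beta(|I|).$$
The bias correction is quadratic in the bandwidth. We interpolate by taking the largest function compatible with all the estimates:
$$Q_h^k(z)=\sup\big\{q(z):q\in\mathcal F_h,\ \ q\le H-h+1,\ \ q(\bar z_I)\le\widehat Q_I\ \text{ for all }I\in\mathcal I_h^k\big\}.\tag{2}$$
The zero function is feasible, and constraints only accumulate. Hence $Q_h^k$ belongs to $\mathcal F_h$, satisfies the constraints, takes values in $[0,H-h+1]$, and is non-increasing in $k$.

> **Algorithm 1: Convex-Kernel-UCB**
>
> For each episode $k=1,\dots,K$:
>
> 1. For all $h$, compute $Q_h^k$ by (2). Set $V_h^k(x)=\max_aQ_h^k(x,a)$ and $Q_{H+1}^k=V_{H+1}^k=0$.
> 2. For $h=1,\dots,H$, play $a_h^k\in\arg\max_aQ_h^k(x_h^k,a)$. Store $z_h^k$, $Y_h^k$ and the windows $(W_h^{k,\varepsilon})_{\varepsilon\in\mathcal E}$.

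## 4. Theoretical Guarantees & Discussion

**Theorem 1.** *Under Assumption 1, Convex-Kernel-UCB satisfies, for every $K$,*
$$\mathbb E[\mathcal R(K)]\le C_d\,H^2\Lambda\log(2\Lambda K)\,K^{\frac{D+2}{D+4}},$$
*where $D=d$ for i.i.d. initial states and $D=d+1$ for arbitrary initial states. The constant $C_d$ depends only on $d$.*

The algorithm does not need to know which case holds.

**Theorem 2.** *Consider Assumption 1 with all four constants equal to one. There is $c_d>0$ such that the following hold for every algorithm and every $K$.*

*(i) For every $H\ge1$, there is an instance with i.i.d. initial states and infinitely differentiable rewards and dynamics on which*
$$\mathbb E[\mathcal R(K)]\ge c_dK^{\frac{d+2}{d+4}}.$$

*(ii) If $H\ge2$ and $2\le d_X\le d_A+1$, there is an instance with known deterministic linear dynamics and a deterministic sequence of initial states on which*
$$\mathbb E[\mathcal R(K)]\ge c_dK^{\frac{D'+2}{D'+4}},\qquad D'=d+1-\frac2{d_X+1}>d.$$

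The proofs are in Appendices C and D.

**Corollary 1.** *For fixed $H$ and i.i.d. initial states, the minimax regret over the class of Theorem 2 is $\widetilde\Theta(K^{(d+2)/(d+4)})$. After $\widetilde O(\varepsilon^{-2-d/2})$ episodes, a policy drawn uniformly from those played by Convex-Kernel-UCB is $\varepsilon$-optimal in expectation.*

**Comparison to bounds for Lipschitz MDPs.** The Lipschitz theory gives $\widetilde O(\varepsilon^{-2-d})$ episodes. For $d=10$, the exponent falls from $12$ to $7$. With arbitrary initial states, which is the protocol of Domingues et al. (2021), Theorem 1 improves on $K^{(d+1)/(d+2)}$ for every $d\ge2$.

**Regularity assumptions.** The lower bound (i) is a contextual bandit with a twice differentiable reward. In terms of $K$, a smooth system is therefore no harder than such a bandit, although its $Q$-function need not be differentiable. The proof of Theorem 1 uses Assumption 1 only through Lemma 1, and only for functions with values in $[0,H]$. It applies to any MDP with that closure property.

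**Random vs. arbitrary initial states.** In Lipschitz MDPs, the two protocols have the same minimax exponent. Here an adversary can sweep the state space and hide new rewards just beyond the explored region. Under the conditions of Theorem 2(ii), this adds between $1-2/(d_X+1)$ and $1$ to the effective dimension. We do not close this remaining gap. The construction uses a reward that is semiconvex but not differentiable.

**Dependence on the horizon.** We have $\Lambda=O(H)$ if $\lambda_p<1$, and $\Lambda=O(H^2)$ if $\lambda_p=1$. If $\lambda_p>1$, then $\Lambda$ is exponential in $H$, as is the Lipschitz constant in earlier bounds. We do not claim optimality in $H$.

## 5. Proof Sketch

### 5.1 Concentration and optimism

Each window is fixed before the targets that it averages are observed. Hoeffding's inequality therefore suffices, with no covering of a function class. Jensen's inequality then shows that $\mathcal T_hQ_{h+1}^k$ is feasible in (2), whatever the shape of the windows. This gives $Q_h^k\ge\mathcal T_hQ_{h+1}^k\ge Q_h^*$.

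### 5.2 Geometry of the learned metric

On a window, $\tilde q$ is almost affine. Its difference with any convex function below it is then non-negative and almost concave, which forces that difference to be almost constant.

**Lemma 2 (Harnack inequality).** *Let $q\in\mathcal F_h$, $z\in\mathcal Z$, $0<\varepsilon\le\Lambda$ and $\|v\|_{q,z,\varepsilon}\le\vartheta\le1$. Let $\phi$ be the supremum of a non-empty family of minorants of $q$, and let $G=\tilde q-\phi$. Then*
$$|G(z+v)-G(z)|\le\vartheta\big(2\varepsilon+G(z)\big).$$
*In particular, this holds for $\phi=\tilde q'$ whenever $q'\in\mathcal F_h$ and $q'\le q$.*

The window depends only on $q$, so the agent never has to locate the kinks of $Q^*$. The next lemma bounds the number of windows needed, even as $q$ changes.

**Lemma 3 (Packing).** *Let $0<\varepsilon\le\Lambda$ and $0<\vartheta\le1/10$. Let $q_1\ge\dots\ge q_N\ge q_*$ belong to $\mathcal F_h$, and let $z_1,\dots,z_N\in\mathcal Z$ satisfy*
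$$(q_i-q_*)(z_i)\le\varepsilon\ \text{ for all }i,\qquad\|z_j-z_i\|_{q_i,z_i,\varepsilon}>\vartheta\ \text{ for all }i<j.$$
*Then, with $D=d+1$,*
$$N\le C_d\,\vartheta^{-d}(\Lambda/\varepsilon)^{D/2}\log(2\Lambda/\varepsilon).$$
*If some $q_0\in\mathcal F_h$ satisfies $q_0\ge q_1$ and $(q_0-q_*)(z_i)\le\varepsilon$ for all $i$, the same bound holds with $D=d$.*

### 5.3 Bounding the regret

The regret is controlled by the surpluses $(Q_h^k-\mathcal T_hQ_{h+1}^k)(z_h^k)$. At a point where the optimism gap is about $\varepsilon$, Lemma 2 bounds the surplus by $O(\theta\varepsilon)$ plus a statistical error. The first term is a small fraction of the gap and can be absorbed. The second is summed as in a tabular MDP, with the number of cells given by Lemma 3.

For i.i.d. initial states, we measure the gap with an older function $Q_h^{k_0}$, where $k/2<k_0\le k$. This function lies above its own Bellman backup. A policy that is nearly optimal therefore cannot often visit points where its gap is large, unless its gap at the initial state is large too. The older function then serves as $q_0$ in Lemma 3.

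## 6. Conclusion

One more derivative in the dynamics and rewards halves the dimension in the minimax regret, even though the value function gains no derivative. The rate is attained by a kernel method whose metric is learned from its own optimistic estimate. Our results are statistical, and we have not studied an efficient implementation of (2). The exact exponent for arbitrary initial states and the benefit of further derivatives remain open.

## References

- Abdelkader, A. and Mount, D. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.
- Arya, S., da Fonseca, G. and Mount, D. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Bronshtein, E. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
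- Cannarsa, P. and Sinestrari, C. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
- Curi, S., Berkenkamp, F. and Krause, A. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.
- Domingues, O. D., Ménard, P., Pirotta, M., Kaufmann, E. and Valko, M. Kernel-based reinforcement learning: a finite-time analysis. *ICML*, 2021. arXiv:2004.05599.
- Dudley, R. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Fleming, W. and McEneaney, W. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.*, 2000.
- Gaubert, S., McEneaney, W. and Qu, Z. Curse of dimensionality reduction in max-plus based approximation methods. *CDC*, 2011.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
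- John, F. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M. and Sun, W. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- Long, K., Li, Y. and Wu, X. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
- Lovejoy, W. Computationally feasible bounds for partially observed Markov decision processes. *Oper. Res.*, 1991.
- Maran, D., Metelli, A. M., Papini, M. and Restelli, M. No-regret reinforcement learning in smooth MDPs. arXiv:2402.03792, 2024a.
- Maran, D., Metelli, A. M., Papini, M. and Restelli, M. Local linearity: the key for no-regret reinforcement learning in continuous MDPs. arXiv:2410.24071, 2024b.
- Minty, G. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- Ormoneit, D. and Sen, Ś. Kernel-based reinforcement learning. *Machine Learning*, 2002.
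- Sinclair, S., Banerjee, S. and Yu, C. L. Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151, 2019.
- Slivkins, A. Contextual bandits with similarity information. *JMLR*, 2014.
- Song, Z. and Sun, W. Efficient model-free reinforcement learning in metric spaces. arXiv preprint, 2019.

## A. Notation and preliminaries

Below, $C$ denotes a constant that depends only on $d$ and may change between lines. The symbol $\asymp$ hides such constants. We write
$$f_h^k=\mathcal T_hQ_{h+1}^k,\qquad S_h^k=(Q_h^k-f_h^k)(z_h^k).$$
By Lemma 1, $f_h^k\in\mathcal F_h$. It takes values in $[0,H-h+1]$ and is non-increasing in $k$. The target $Y_h^k\in[0,H]$ has conditional mean $f_h^k(z_h^k)$.

We record two properties of the learned metric. Let $z\in\mathcal Z$ and $0<\varepsilon\le\Lambda$. The map $p\mapsto e_q(z,p)$ is convex and $\sqrt d$-Lipschitz, and it vanishes at some $p_0\in\Lambda\mathbb B$.

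First, $\partial_\varepsilon q(z)$ is compact and convex. It contains $\Lambda\mathbb B\cap(p_0+\frac{\varepsilon}{\sqrt d}\mathbb B)$, and hence a ball of radius $\varepsilon/(2\sqrt d)$. By (1),
$$\frac{\varepsilon}{2\sqrt d}\,|v|\le|Av|\le d\Lambda|v|\qquad\text{for all }v.\tag{3}$$

Second, convexity gives $\partial_{c\varepsilon}q(z)\subset p_0+c(\partial_\varepsilon q(z)-p_0)$ for $c\ge1$. By (1), the width $\max v\cdot(p-p')$ over $p,p'\in\partial_\varepsilon q(z)$ lies between $\varepsilon\|v\|_{q,z,\varepsilon}/d$ and $\varepsilon\|v\|_{q,z,\varepsilon}$. Therefore
$$\partial_\varepsilon q'(z')\subset\partial_{c\varepsilon}q(z)\quad\Longrightarrow\quad\|\cdot\|_{q',z',\varepsilon}\le cd\,\|\cdot\|_{q,z,\varepsilon}.\tag{4}$$

## B. Concentration

Let $\mathcal G_k$ be the event that
$$\Big|\frac1{|I|}\sum_{t\in I}\big(Y_h^t-f_h^t(z_h^t)\big)\Big|\le\beta(|I|)\qquad\text{for all }h\in[H]\text{ and }I\in\mathcal I_h^k .$$
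These events decrease with $k$, and $\mathcal G_k$ is determined before episode $k$.

**Proposition 1 (Good event).** $\mathbb P(\mathcal G_K)\ge1-1/K$.

*Proof.* Fix $h$, $\varepsilon$, $s\le t_1$ and $n$. Sum $Y_h^t-f_h^t(z_h^t)$ over the first $n$ episodes $t\ge t_1$ with $z_h^t\in W_h^{s,\varepsilon}$, or over all of them if there are fewer. Whether episode $t$ is included is known before $Y_h^t$ is observed. Each term is conditionally centered and lies in an interval of length $H$.

By the Azuma–Hoeffding inequality, the absolute value of the sum exceeds $H\sqrt{n\iota}$ with probability at most $2e^{-2\iota}$. There are at most $HK^4$ choices of $(h,\varepsilon,s,t_1,n)$, and $2HK^4e^{-2\iota}\le1/K$. ∎

## C. Optimism and regret bound

**Proposition 2 (Optimism).** *On $\mathcal G_k$, we have $Q_h^k\ge f_h^k\ge Q_h^*$ for all $h$. Moreover, for every policy $\pi$, state $x$ and step $h$,*
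$$\mathbb E^\pi\big[(Q_h^k-Q_h^*)(z_h)\,\big|\,x_1=x\big]\le V_1^k(x)-V_1^\pi(x),\tag{5}$$
*where the expectation is over a new trajectory of $\pi$.*

*Proof.* Let $I\in\mathcal I_h^k$. Jensen's inequality for $\tilde f_h^k$ gives
$$f_h^k(\bar z_I)\le\frac1{|I|}\sum_{t\in I}\Big(f_h^k(z_h^t)+\frac{\kappa_h}2|z_h^t-\bar z_I|^2\Big).$$
Since $f_h^k\le f_h^t$ for $t<k$, the right side is at most $\widehat Q_I$ on $\mathcal G_k$. So $f_h^k$ is feasible in (2), and $Q_h^k\ge f_h^k$. Backward induction and the monotonicity of $\mathcal T_h$ give $f_h^k\ge Q_h^*$.

Along a trajectory of $\pi$, the inequality $Q_h^k\ge f_h^k$ implies
$$(Q_h^k-Q_h^\pi)(z_h)\ge\mathbb E^\pi\big[(V_{h+1}^k-V_{h+1}^\pi)(x_{h+1})\,\big|\,z_h\big]\ge\mathbb E^\pi\big[(Q_{h+1}^k-Q_{h+1}^\pi)(z_{h+1})\,\big|\,z_h\big].$$
Thus $\mathbb E^\pi[(Q_h^k-Q_h^\pi)(z_h)]$ is non-increasing in $h$. At $h=1$ it is at most $V_1^k(x)-V_1^\pi(x)$. Since $Q_h^*\ge Q_h^\pi$, this proves (5). ∎

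**Proposition 3 (Sum of surpluses).** *Fix $h$ and $\varepsilon\in\mathcal E$. Let $\mathcal K$ be a set of episodes such that $\mathcal G_k$ holds and $(Q_h^k-Q_h^*)(z_h^k)\le\varepsilon$ for every $k\in\mathcal K$. Then, with $D=d+1$,*
$$\sum_{k\in\mathcal K}S_h^k\le15\theta\varepsilon|\mathcal K|+CH\iota\,\theta^{-\frac{d+1}2}(\Lambda/\varepsilon)^{D/4}\sqrt{|\mathcal K|}.$$
*If there is $k_0\le\min\mathcal K$ with $(Q_h^{k_0}-Q_h^*)(z_h^k)\le\varepsilon$ for every $k\in\mathcal K$, the same bound holds with $D=d$.*

*Proof.* The argument is deterministic. We drop the index $h$.

*Grouping the episodes.* Go through $\mathcal K$ in order. Call $k$ a *center* if $z^k$ lies in no window $W^{s,\varepsilon}$ of an earlier center $s$. Apply Lemma 3 to the centers, with $\vartheta=\theta$, $q_*=Q^*$ and, in the second case, $q_0=Q^{k_0}$. Since $\varepsilon\ge H/K$, the number of centers is
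$$N\le C\iota\,\theta^{-d}(\Lambda/\varepsilon)^{D/2}.$$

Assign each $k\in\mathcal K$ to a center $s\le k$ with $z^k\in W^{s,\varepsilon}$. By Proposition 2,
$$0\le(f^s-f^k)(z^s)\le(Q^s-Q^*)(z^s)\le\varepsilon .$$
Put two episodes in the same *class* if they have the same center $s$ and the same value of $\lfloor(f^s-f^k)(z^s)/(\theta\varepsilon)\rfloor$. There are at most $2N/\theta$ classes.

*Bounding one surplus.* Consider a class with center $s$ and first member $t_1$. Let $k$ be its $j$-th member, with $j\ge2$, and write $W=W^{s,\varepsilon}$. The set
$$I=\{t\in[t_1,k-1]:z^t\in W\}$$
belongs to $\mathcal I^k$ and has at least $j-1$ elements. By monotonicity,
$$(f^t-f^k)(z^s)\le(f^{t_1}-f^k)(z^s)\le\theta\varepsilon\qquad\text{for all }t\in I.\tag{6}$$

Let $\ell$ be a minorant of $Q^k$ with $\ell(z^k)=\tilde Q^k(z^k)$. It is also a minorant of $Q^s$. We apply Lemma 2 twice, with $q=Q^s$ and $z=z^s$.

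1. For $s\le t\le k$, let $G=\tilde Q^s-\tilde f^t$. Then $G(z^s)\le\varepsilon$, so $G$ stays within $3\theta\varepsilon$ of $G(z^s)$ on $W$.
2. Let $G=\tilde Q^s-\ell$. The first step gives $G(z^k)\le(Q^s-f^k)(z^k)\le(1+3\theta)\varepsilon$. Lemma 2 then gives $G(z^s)\le\frac{1+5\theta}{1-\theta}\varepsilon\le2\varepsilon$. So $G$ stays within $4\theta\varepsilon$ of $G(z^s)$ on $W$.

Subtracting, each function $\ell-\tilde f^t$ with $s\le t\le k$ stays within $7\theta\varepsilon$ of its value at $z^s$ on $W$. Together with (6), this gives, for every $t\in I$,
$$S^k=(\ell-\tilde f^k)(z^k)\le(\ell-\tilde f^k)(z^s)+7\theta\varepsilon\le(\ell-\tilde f^t)(z^s)+8\theta\varepsilon\le(\ell-\tilde f^t)(z^t)+15\theta\varepsilon .$$
Since $\ell$ is affine, the constraint in (2) and the event $\mathcal G_k$ give
$$\frac1{|I|}\sum_{t\in I}\ell(z^t)=\ell(\bar z_I)\le\tilde Q^k(\bar z_I)\le\frac1{|I|}\sum_{t\in I}\Big(Y^t+\frac{\kappa}2|z^t|^2\Big)+\beta(|I|)\le\frac1{|I|}\sum_{t\in I}\tilde f^t(z^t)+2\beta(|I|).$$
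Averaging the bound on $S^k$ over $t\in I$ yields
$$S^k\le15\theta\varepsilon+2\beta(j-1).$$

*Summing.* The first member of a class has surplus at most $H$. A class of size $n$ therefore contributes at most $15\theta\varepsilon n+5H\sqrt{\iota n}$. By the Cauchy–Schwarz inequality, the total is at most $15\theta\varepsilon|\mathcal K|+5H\sqrt{2\iota N|\mathcal K|/\theta}$. ∎

### Proof of Theorem 1

Let $\rho=(D+2)/(D+4)$ and $\varepsilon_*=\Lambda\theta^{-2}K^{-2/(D+4)}$. If $\varepsilon_*>H$, then $\mathcal R(K)\le HK\le\Lambda\theta^{-2}K^\rho$ and we are done. Otherwise, choose $\varepsilon_0\in\mathcal E\cap[\varepsilon_*,2\varepsilon_*]$.

For i.i.d. initial states, set $k_0(k)=2^{\lfloor\log_2k\rfloor}$. For arbitrary initial states, set $k_0(k)=k$. Define
$$\Delta_h^k=(Q_h^{k_0(k)}-Q_h^*)(z_h^k)\ \ge\ (Q_h^k-Q_h^*)(z_h^k).$$

**A pathwise bound.** Fix $h$. Group the episodes for which $\mathcal G_k$ holds by the smallest $\varepsilon\in\mathcal E$ with $\varepsilon\ge\max(\varepsilon_0,\Delta_h^k)$. This scale satisfies $\varepsilon\le\varepsilon_0+2\Delta_h^k$. In the i.i.d. case, split each group further by the value of $k_0(k)$.

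Apply Proposition 3 to every group. The sum of $\varepsilon^{-D/4}$ over the scales is geometric. So is the sum of the square roots of the lengths of the dyadic blocks. Hence
$$\sum_k\mathbf 1_{\mathcal G_k}S_h^k\le30\theta\sum_k\mathbf 1_{\mathcal G_k}\Delta_h^k+15\theta\varepsilon_0K+CH\iota\,\theta^{-\frac{d+1}2}(\Lambda/\varepsilon_0)^{D/4}\sqrt K .$$
The second term is at most $30\Lambda\theta^{-1}K^\rho$. The third is at most $CH\iota\,\theta^{-1/2}K^\rho$, because $D\ge d$. Since $H\le\Lambda$,
$$\sum_k\mathbf 1_{\mathcal G_k}S_h^k\le30\theta\sum_k\mathbf 1_{\mathcal G_k}\Delta_h^k+CH\Lambda\iota K^\rho.\tag{7}$$

**Absorbing the gaps.** Define
$$U_k=\mathbb E\big[\mathbf 1_{\mathcal G_k}(V_1^k-V_1^{\pi_k})(x_1^k)\big],\qquad O_k=\mathbb E\big[\mathbf 1_{\mathcal G_k}(V_1^k-V_1^*)(x_1^k)\big].$$
Then $0\le O_k\le U_k$. Since $\pi_k$ is greedy for $Q^k$, telescoping the Bellman equations gives
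$$U_k=\sum_{h=1}^H\mathbb E[\mathbf 1_{\mathcal G_k}S_h^k].\tag{8}$$
We claim that, for every $h$,
$$\sum_k\mathbb E[\mathbf 1_{\mathcal G_k}\Delta_h^k]\le2\sum_kU_k.\tag{9}$$

For arbitrary initial states, this follows from (5) with $\pi=\pi_k$.

For i.i.d. initial states, apply (5) to $Q^{k_0(k)}$ and $\pi_k$, and write
$$V_1^{k_0(k)}-V_1^{\pi_k}=(V_1^{k_0(k)}-V_1^*)+(V_1^*-V_1^{\pi_k}).$$
The state $x_1^k$ is independent of the past, and $\mathcal G_k\subset\mathcal G_{k_0(k)}$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G_k}\Delta_h^k]\le O_{k_0(k)}+(U_k-O_k).$$
The initial law is fixed, and both $V_1^k$ and $\mathcal G_k$ decrease, so $O_k$ is non-increasing. As $k_0(k)\ge\lceil k/2\rceil$, we obtain $\sum_kO_{k_0(k)}\le2\sum_kO_k$. This proves (9).

**Conclusion.** Take expectations in (7), sum over $h$, and use (8) and (9):
$$\sum_kU_k\le60\theta H\sum_kU_k+CH^2\Lambda\iota K^\rho .$$
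Since $60\theta H=1/2$, we get $\sum_kU_k\le CH^2\Lambda\iota K^\rho$. Finally, Propositions 1 and 2 give $\mathbb E[\mathcal R(K)]\le\sum_kU_k+H$. ∎

## D. Lower bounds

We use Bernoulli rewards and the standard argument of Auer et al. (2002), in the following form.

**Lemma 4.** *Consider a reference environment, $M\ge2$ alternatives, and disjoint sets of decisions $B_1,\dots,B_M$ that are available only in $T$ fixed episodes. Suppose that alternative $j$ changes the observations only when the decision is in $B_j$. In that case, it changes the mean of one Bernoulli reward from $\frac12$ to a value in $[\frac12,\frac12+\eta]$, where $\eta\le\frac14$. If $N_j$ counts the decisions in $B_j$, then*
$$\frac1M\sum_{j=1}^M\mathbb E_j[T-N_j]\ge T\Big(\frac12-\eta\sqrt{2T/M}\Big).$$

*Proof.* The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le4\eta^2\mathbb E_0N_j$. By Pinsker's inequality, $\mathbb E_jN_j\le\mathbb E_0N_j+T\eta\sqrt{2\mathbb E_0N_j}$. Average over $j$ and use $\sum_j\mathbb E_0N_j\le T$. ∎

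In any dimension, let $\chi$ be a fixed smooth function with values in $[0,1]$. We take it equal to one on $\{\|v\|_\infty\le\frac14\}$ and supported in $\{\|v\|_\infty<\frac12\}$. Let $c>0$ be a sufficiently small constant depending on $d$. Rewards that we do not specify are zero, and transition maps that we do not specify are constant. It suffices to bound the regret on average over a random instance.

### D.1 Proof of Theorem 2(i)

Let $n=\lceil2K^{1/(d+4)}\rceil$ and $\eta=cn^{-2}$. Divide $\mathcal X$ and $\mathcal A$ into cubes of side $1/n$. The initial state is uniform on the centers of the state cubes. For each such center $x$, independently draw a uniform action-cube center $a_x$. Set
$$r_1(z)=\tfrac12+\eta\sum_x\chi\big(n(z-(x,a_x))\big).$$
The terms have disjoint supports, so Assumption 1 holds for small $c$.

Fix $x$. Condition on the sequence of initial states and on $(a_{x'})_{x'\ne x}$. Let $T_x$ count the episodes that start at $x$. In each of them, an action outside the open cube around $a_x$ costs $\eta$. By Lemma 4 with $M=n^{d_A}$, these episodes contribute at least
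$$\eta T_x\Big(\tfrac12-\eta\sqrt{2T_x/M}\Big).$$
Since $T_x$ is binomial,
$$\mathbb ET_x^{3/2}\le(\mathbb ET_x\,\mathbb ET_x^2)^{1/2}\le\mathbb ET_x\sqrt{1+Kn^{-d_X}}.$$
Also, $2\eta^2(1+Kn^{-d_X})/M\le4c^2$. For $c\le1/8$, summing over $x$ gives a regret of at least $\eta K/4\asymp K^{(d+2)/(d+4)}$. ∎

### D.2 Proof of Theorem 2(ii)

The initial states sweep along one coordinate. In each phase, the reachable slice touches the tip of a new reward cap. The cap becomes large in later phases, but by then a first-step penalty cancels it.

**Parameters.** Write $m=d_X$ and set
$$n=2\Big\lceil K^{\frac2{(m+1)(D'+4)}}\Big\rceil,\qquad J=\frac{n^{m-1}}2,\qquad w=\frac1{8n},\qquad\tau=\frac wJ,\qquad\sigma^2=w^2-(w-\tau)^2 .$$
Then $\sigma\le w$, $\sigma^2\asymp n^{-(m+1)}$ and $K\asymp\sigma^{-(D'+4)}$.

**Dynamics and initial states.** Write a state as $(u,y)\in[0,1]\times[0,1]^{m-1}$. The first transition keeps $u$ and replaces $y$ by $y(a)=(a_1,\dots,a_{m-1})$. It is linear and $1$-Lipschitz. Denote the second action by $b$.

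Divide the $u$-axis into $n$ intervals with centers $\bar u_i$, and divide the $y$-space into $2J$ boxes of side $1/n=8w$. Fix $J$ distinct box centers $v_1,\dots,v_J$.

Split the episodes into $nJ$ consecutive phases $(i,j)\in[n]\times[J]$, in lexicographic order, each of length at most $\lceil K/(nJ)\rceil$. The initial state in phase $(i,j)$ is $(\bar u_i+j\tau,\,v_j)$.

**Rewards.** Independently for each $i$, draw box centers $\bar y_{i1},\dots,\bar y_{iJ}$ uniformly without replacement. Then draw $(y_{ij}-\bar y_{ij},\,b_{ij})$ uniformly from a fixed grid of spacing $2\sigma$ in $[-w,w]^{m-1}\times\mathcal A$. Put
$$\zeta_{ij}=\big(\bar u_i+(j-1)\tau+w,\ y_{ij},\ b_{ij}\big)$$
and define
$$r_2(z)=\tfrac12+c\max_{i,j}\big(w^2-|z-\zeta_{ij}|^2\big)_+,$$
$$r_1(x,a)=\tfrac12-cw^2\sum_i\sum_{j'<j}\chi\big(n(x-(\bar u_i,v_j))\big)\,\chi\big(n(y(a)-\bar y_{ij'})\big),$$
where the inner sum runs over all pairs $j'<j$ in $[J]$.

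The function $r_2$ is $2c$-semiconvex and $2cw$-Lipschitz. The terms of $r_1$ have disjoint supports, and their first and second derivatives are at most $Cc$. So Assumption 1 holds for small $c$.

**One phase.** In phase $(i,j)$, the second state lies on the slice $u=\bar u_i+j\tau$. On this slice:

- The caps $(i',j')$ with $i'\ne i$, or with $i'=i$ and $j'>j$, vanish.
- A cap $(i,j')$ with $j'<j$ adds at most $cw^2$. It does so only when $\|y-\bar y_{ij'}\|_\infty\le2w$, and there $r_1$ charges exactly $cw^2$.
- The cap $(i,j)$ equals $c\big(\sigma^2-|(y,b)-(y_{ij},b_{ij})|^2\big)_+$, and there is no penalty on its support.

The optimal value is thus $1+\eta$, where $\eta=c\sigma^2$. A decision with $(y,b)$ outside the open ball of radius $\sigma$ around $(y_{ij},b_{ij})$ earns at most $1$ in expectation.

Condition on the caps of earlier phases and on the history before this phase. The law of that history depends only on the earlier caps, and so does $r_1$ at the current initial state. Hence $(y_{ij},b_{ij})$ is uniform over the grid points of the unused boxes. Their number is
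$$M\ge J\,(w/\sigma)^{m-1}(2\sigma)^{-d_A}\ge\max\big(2,\ \sigma^{-(d-1)}/C\big),$$
and the open balls of radius $\sigma$ around them are disjoint.

Since $nJ\asymp\sigma^{-2m/(m+1)}$ and $D'+4-\frac{2m}{m+1}=d+3$, the length of the phase is $T\le C\sigma^{-(d+3)}$. Thus $\eta\sqrt{2T/M}\le Cc\le1/4$. By Lemma 4, the expected regret in the phase is at least $\eta T/4$.

Summing over the phases gives $\eta K/4\asymp K^{(D'+2)/(D'+4)}$. ∎

## E. Auxiliary results

### E.1 Proof of Lemma 1

Let $q\in\mathcal F_{h+1}$. The function $V=\max_aq(\cdot,a)$ is $L_{h+1}$-Lipschitz and $\kappa_{h+1}$-semiconvex.

Fix $\xi$, points $z_0,z_1\in\mathcal Z$ and $t\in[0,1]$. Put $z_t=(1-t)z_0+tz_1$, $y_t=F_h(z_t,\xi)$ and $\omega=\frac12t(1-t)|z_1-z_0|^2$. Taylor's formula at $z_t$ gives $|y_t-(1-t)y_0-ty_1|\le\mu_p\omega$. Therefore
$$V(y_t)\le V\big((1-t)y_0+ty_1\big)+\mu_pL_{h+1}\omega\le(1-t)V(y_0)+tV(y_1)+(\lambda_p^2\kappa_{h+1}+\mu_pL_{h+1})\,\omega .$$
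So $V\circ F_h(\cdot,\xi)$ is $(\lambda_p^2\kappa_{h+1}+\mu_pL_{h+1})$-semiconvex. It is also $\lambda_pL_{h+1}$-Lipschitz. Averaging over $\xi$ and adding $r_h$ gives $\mathcal T_hq\in\mathcal F_h$. ∎

### E.2 Proof of Lemma 2

Write $e=e_q$, and choose $p_0$ with $e(z,p_0)=0$. For $p\in\Lambda\mathbb B$, convexity shows that
$$p_0+\frac{\varepsilon}{\varepsilon+e(z,p)}(p-p_0)\in\partial_\varepsilon q(z).$$
By (1), any two points $p',p''$ of this set satisfy $|(p'-p'')\cdot v|\le2|Av|\le\vartheta\varepsilon$. Hence
$$|(p-p_0)\cdot v|\le\vartheta\big(\varepsilon+e(z,p)\big).\tag{10}$$
By the definition of $e$,
$$e(z+v,p)=e(z,p)+e(z+v,p_0)-(p-p_0)\cdot v.\tag{11}$$

First take $p$ with $e(z+v,p)=0$. Then (10), (11) and $\vartheta\le1$ give $0\le e(z+v,p_0)\le\vartheta\varepsilon$. Substituting this back into (11), we obtain, for every $p$,
$$|e(z+v,p)-e(z,p)|\le\vartheta\big(2\varepsilon+e(z,p)\big).$$

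If $\ell$ is a minorant with slope $p$, then $G_\ell=\tilde q-\ell$ equals $e(\cdot,p)$ plus a non-negative constant. It therefore satisfies
$$(1-\vartheta)G_\ell(z)-2\vartheta\varepsilon\le G_\ell(z+v)\le(1+\vartheta)G_\ell(z)+2\vartheta\varepsilon .$$
Both inequalities are preserved by taking the infimum over $\ell$. ∎

### E.3 Proof of Lemma 3

We count by volume in the space of pairs (point, slope). Write $\|\cdot\|_i=\|\cdot\|_{q_i,z_i,\varepsilon}$, let $A_i$ be the matrix of this norm, and set
$$\partial_i=\partial_\varepsilon q_i(z_i),\qquad B_i=\{z\in\mathbb R^d:\|z-z_i\|_i\le c_0\vartheta\},\qquad c_0=\frac1{3(5d)^{d-1}}.$$
By Lemma 2, every $(z,p)\in B_i\times\partial_i$ satisfies
$$e_{q_i}(z,p)\le2\varepsilon,\qquad(\tilde q_i-\tilde q_*)(z)\le2\varepsilon.\tag{12}$$
The volume of $B_i$ is proportional to $(\vartheta\varepsilon)^d/\det A_i$. By (1), the volume of $\partial_i$ is at least $\det A_i/C$. Hence
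$$\operatorname{vol}(B_i\times\partial_i)\ge(\vartheta\varepsilon)^d/C.\tag{13}$$

**Step 1: disjointness.** By (3), the indices split into at most $C\log(2\Lambda/\varepsilon)$ groups, within each of which $\det A_i$ varies by a factor of at most two. We claim that the sets $B_i$ in one group are disjoint.

Suppose that $z\in B_i\cap B_j$, with $i<j$ in the same group. Let $p\in\partial_j$. From (12) and $q_i\ge q_j\ge q_*$,
$$e_{q_i}(z,p)=\tilde q_i(z)-\ell_{q_i,p}(z)\le\tilde q_j(z)+2\varepsilon-\ell_{q_j,p}(z)\le4\varepsilon .$$
Lemma 2 gives $e_{q_i}(z_i,p)\le\frac{4+2\vartheta}{1-\vartheta}\varepsilon\le5\varepsilon$. By (4), $\|\cdot\|_j\le5d\,\|\cdot\|_i$.

The singular values of $A_jA_i^{-1}$ are thus at most $5d$, and their product is at least $1/2$. It follows that $\|\cdot\|_i\le2(5d)^{d-1}\|\cdot\|_j$. Then
$$\|z_j-z_i\|_i\le c_0\vartheta\big(1+2(5d)^{d-1}\big)\le\vartheta,$$
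which contradicts the hypothesis.

Let $\Omega=\bigcup_i(B_i\times\partial_i)$. The claim and (13) give
$$N\le C(\vartheta\varepsilon)^{-d}\log(2\Lambda/\varepsilon)\operatorname{vol}(\Omega).\tag{14}$$

**Step 2: slicing $\Omega$.** We use the change of variables $u=z+p/\Lambda$ of Minty (1962). Let $\Omega_u=\{z:(z,\Lambda(u-z))\in\Omega\}$. By (3), this set is empty unless $|u|\le2\sqrt d+1$. So
$$\operatorname{vol}(\Omega)=\Lambda^d\int\operatorname{vol}(\Omega_u)\,\mathrm du\le C\Lambda^d\sup_u\operatorname{vol}(\Omega_u).\tag{15}$$

Fix $u$ and put $\Phi(z)=\tilde q_*(z)+\frac\Lambda2|z-u|^2$. Let $z,z'\in\Omega_u$ come from indices $i\le j$ respectively, and let $p'=\Lambda(u-z')$. By (12),
$$\tilde q_*(z)+2\varepsilon\ge\tilde q_i(z)\ge\tilde q_j(z)\ge\ell_{q_j,p'}(z)\ge\tilde q_*(z')-2\varepsilon+p'\cdot(z-z').$$
Expanding the square in $\Phi$ turns this into
$$\Phi(z)-\Phi(z')\ge\frac\Lambda2|z-z'|^2-4\varepsilon.\tag{16}$$

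**Step 3: the general case.** On $\Omega_u$ we have $|z-u|\le1$. Since $\tilde q_*$ is $\Lambda$-Lipschitz, it follows that $\Phi-\min\Phi\le2\Lambda$ there. For integers $0\le l\le2\Lambda/\varepsilon$, let
$$T_l=\{z\in\Omega_u:l\varepsilon\le\Phi(z)-\min\Phi<(l+1)\varepsilon\}.$$
Any two points of $T_l$ satisfy (16) in at least one order. So $T_l$ lies in a ball of radius $r=\sqrt{10\varepsilon/\Lambda}$. In particular, $\operatorname{vol}(T_0)\le Cr^d$.

Now let $l\ge1$. As $\Phi$ is $\Lambda$-strongly convex, $|\nabla\Phi|^2\ge2\Lambda(\Phi-\min\Phi)\ge2\Lambda l\varepsilon$ almost everywhere on $T_l$. Each level set of $\Phi$ bounds a convex set, so its area inside a ball of radius $r$ is at most $Cr^{d-1}$. The coarea formula gives
$$\operatorname{vol}(T_l)\le\frac{C\varepsilon r^{d-1}}{\sqrt{2\Lambda l\varepsilon}}\le\frac{Cr^d}{\sqrt l}.$$
Summing over $l$ yields $\operatorname{vol}(\Omega_u)\le C(\varepsilon/\Lambda)^{(d-1)/2}$. With (14) and (15), this proves the bound with $D=d+1$.

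**Step 4: a common upper function.** Suppose that $q_0$ is as in the statement. For $p\in\partial_i$,
$$e_{q_0}(z_i,p)\le e_{q_i}(z_i,p)+(q_0-q_i)(z_i)\le2\varepsilon .$$
By (4), $\|z_j-z_i\|_{q_0,z_i,\varepsilon}>\vartheta/(2d)$ for all $i<j$.

We may therefore repeat Steps 1 and 2 with $\vartheta/(2d)$ in place of $\vartheta$, and with every $q_i$ and $q_*$ replaced by $q_0$. The sequence is now constant, so (16) holds in both orders for every pair of points. Adding the two inequalities shows that $\Omega_u$ has diameter at most $\sqrt{8\varepsilon/\Lambda}$. Hence $\operatorname{vol}(\Omega_u)\le C(\varepsilon/\Lambda)^{d/2}$, and (14) and (15) give the bound with $D=d$. ∎
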